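# OPTIMAL PROCESSES OF LIMITED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

A counterpart of the bang-bang theory is developed here for controls whose components are bounded by 1 on the whole time axis and contain no frequency above $W$. Chang [1] extended the maximum principle [2] to restricted classes of control functions. For such a class the principle is an integral inequality, which does not display the control as a pointwise maximum does. For the band-limited class the form of its solutions is determined below. The main results are the following.

(1) In a smooth nonlinear problem on $[0,T]$, with several merit criteria and bounded state variables, each component of a noninferior control is a constant $\pm1$ or the cosine of a hyperelliptic integral, unless its switching function vanishes on all of $[0,T]$. Such a cosine is fixed by finitely many numbers, and each one is optimal for some linear system.

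(2) Consider a control-affine problem with one criterion and no state bounds, in which each optimal process without band limit has a unique, normal multiplier. The band limit raises the minimum by
$$\frac{\Lambda}{6W^2}+o(W^{-2}),$$
where $\Lambda$ is the sum of the absolute slopes of the switching functions at their interior zeros, minimized over the optimal processes. For one input, or for commuting inputs, singular arcs and chattering are allowed. For other systems the switchings are assumed to be finite in number, simple and not simultaneous.

(3) Under the hypotheses of (2), the optimal band-limited controls perform every simple switching with the same explicit limiting profile.

(4) If in addition a switching function has at least one zero, and all its zeros are simple and interior, the polynomial that determines the corresponding control has degree $2WT+o(W)$.

A discrete maximum principle with frequency constraints was proved by Paruchuri and Chatterjee [3]. In quantum control the effect of bandwidth has been studied through information bounds [4], truncated Fourier series of bang-bang controls [5], and numerical optimization in bases of Slepian sequences [6]. These works give neither the form of the optimal control nor its exact asymptotic cost. The closest antecedent of (1) is the work of Boas and Schaeffer [7]. They obtained unique hyperelliptic extremals for functionals made of finitely many values and derivatives of a band-limited function, whereas a switching function has no such finite structure. The use of an annihilating measure and its Cauchy transform is a classical device (see [8]). The profile in (3) comes from the work of Beurling and Vaaler [9], and the inequality in Lemma 2 is essentially known [10]. Result (4) recalls the dimension count of Landau and Pollak [11], but it concerns an exact representation.

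**Band-limited functions and hyperelliptic cosines.** Let $\Omega=2\pi W$. Let $B_W$ be the space of entire functions of exponential type at most $\Omega$ that are real and bounded on the real axis, with the supremum norm on that axis. These are the bounded real functions with spectrum in $[-W,W]$. They satisfy [12]
$$|v(z)|\le \|v\|e^{\Omega|\operatorname{Im}z|},\qquad \|v'\|\le\Omega\|v\|. \tag{1}$$
The class of controls is the unit ball $C_W$ of $B_W$. It is convex, and it is compact under locally uniform convergence in the plane.

The amplitude has to be bounded on the whole axis. Indeed, any polynomial $q$ is approximated on $[0,T]$ by $q(t)(\sin\epsilon t/\epsilon t)^{\deg q}$, which lies in $B_W$ for small $\epsilon$.

A function $u\in C_W$ will be called a *hyperelliptic cosine* if it belongs to no $C_{W'}$ with $W'<W$, and $1-u^2$ has only finitely many nonreal zeros. Let $R$ be the monic polynomial with these zeros, counted with multiplicity. It is positive on the real axis and has even degree $2d$. The integer $d$ is the *order* of $u$. For large $|z|$, let $Q(z)\sim z^d$ denote a square root of $R(z)$.

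LEMMA 1. *For a hyperelliptic cosine $u$ there are a real entire function $S$ with only real zeros, and a real polynomial $P=\Omega t^d+\cdots$, such that*
$$u^2+RS^2=1,\qquad u'=-PS, \tag{2}$$
$$u(t)=\cos\Big(\theta_0+\int_0^t\frac{P(s)}{\sqrt{R(s)}}\,ds\Big), \tag{3}$$
$$Q(z)S(z)=\sin(\Omega z+\beta)+O\big(e^{\Omega|\operatorname{Im}z|}/|z|\big), \tag{4}$$
*with real constants $\theta_0,\beta$. If $d\ge1$, then $W$ and $R$ determine $u$ up to sign.*

*Proof.* The entire function $(1-u^2)/R$ is nonnegative on the real axis and has only real zeros. It is therefore the square of a real entire function $S$.

For large $|z|$ put $g=u+iQS$, so that $1/g=u-iQS$. By (1), $|g^{\pm1}|\le3e^{\Omega|\operatorname{Im}z|}$. The harmonic function $\log|g|$ is thus $O(|z|)$, and has the form $\operatorname{Re}(\alpha z)+\alpha_0\log|z|+O(1)$. It vanishes on the real axis, so $\operatorname{Re}\alpha=\alpha_0=0$. Hence $g=e^{iaz}w(z)$, where $a$ is real, $w$ is holomorphic at infinity, and $|w(\infty)|=1$. Since $2u=g+1/g$, the type of $u$ is $|a|$, so $|a|=\Omega$. Choose the sign of $S$ so that $a=\Omega$. This gives (4).

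A zero of $S$ of multiplicity $k$ is a zero of $u'$ of multiplicity $2k-1$. Therefore $P=-u'/S$ is entire. For large $|z|$ it equals $-iQg'/g\sim\Omega z^d$, so it is a polynomial. On the real axis write $u+i\sqrt R\,S=e^{i\theta}$. Then $\theta'=P/\sqrt R$, which is (3).

Finally let $u_1,u_2$ have the same $W$ and $R$. The function
$$2iQ(S_1u_2-S_2u_1)=g_1/g_2-g_2/g_1$$
is bounded at infinity. If $d\ge1$, the entire function $S_1u_2-S_2u_1$ must vanish. Then $g_1=\pm g_2$ and $u_1=\pm u_2$. ∎

By (4), $t^kS\in B_W$ for $0\le k\le d$. By (3), the zeros of $S$ extend to infinity in both directions, with spacing tending to $\pi/\Omega$. Differentiation of (2) shows that
$$RS'=uP\quad\text{at every zero of }S. \tag{5}$$

**The control problem.** The system is
$$\dot x=f(x,u,t),\qquad 0\le t\le T, \tag{6}$$
with $x\in\mathbb R^n$ and $u=(u_1,\dots,u_m)$. The functions $f,f_x,f_u$ are continuous. A *process* is a pair $p=(\xi,u)$ of an initial state and a control. It is *allowed* if its path exists on $[0,T]$ and

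(a) $\xi$ lies in a given convex set $\Pi$, and each $u_i$ belongs to $C_W$;

(b) $G(x(t))\le0$ on $[0,T]$;

(c) $e(x(T))=0$.

The merit variables are $y_k=\varphi_k(x(T))$, $k=1,\dots,N$. The vector functions $G,e,\varphi$ are continuously differentiable, and $e$ has $q\ge0$ components. Integral criteria are included by adjoining state variables. As in [1], an allowed process is *noninferior* if no other allowed process lowers one $y_k$ without raising another.

**First variations and their maximum over the class.** The first variation of a terminal quantity with respect to one input has the form $\int_0^T\sigma\,\delta u\,dt$. The basic problem is therefore to maximize
$$L(v)=\int_0^T\sigma(t)v(t)\,dt,\qquad v\in C_W. \tag{7}$$

THEOREM 1. *Let $\sigma$ be real, integrable, and not zero almost everywhere. Then (7) has exactly one maximizer $u$. If $\sigma$ has constant sign, $u$ is the constant $1$ or $-1$. Otherwise $u$ is a hyperelliptic cosine, and*
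$$\int_0^T\sigma(t)S(t)t^k\,dt=0,\qquad k=0,\dots,d. \tag{8}$$
*If in this case $\sigma$ changes sign $n_s$ times and $|u|=1$ at $n_c$ points of $(0,T)$, then*
$$d<n_s+n_c. \tag{9}$$

*Proof.* A maximizer $u$ exists by compactness. If $\sigma\ge0$, then $u=1$ on a set of positive measure, and so $u\equiv1$. If $\sigma<0$ on a set of positive measure, there is a real polynomial $h$ with $\int_0^T\sigma h^2\,dt<0$. For small $\epsilon$, and then small $\delta>0$, the function
$$1-\delta h(t)^2(\sin\epsilon t/\epsilon t)^{2\deg h}$$
belongs to $C_W$ and gives a larger value than the constant 1. The same arguments apply to $-1$. We may thus assume that $\sigma$ takes both signs and that $u^2\not\equiv1$.

Apply the Hahn–Banach and Riesz theorems to the functions of $B_W$ that vanish at $\pm\infty$. They give a real measure $\mu$ on the line with $\|\mu\|\le L(u)$ and $L(v)=\int v\,d\mu$ for these functions. The identity extends to every $v\in B_W$, by dominated convergence applied to $v((1-\epsilon)t)\sin(\epsilon\Omega t)/(\epsilon\Omega t)$.

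It follows that $\int u\,d\mu\ge\|\mu\|$. Hence $\mu$ is concentrated on the discrete set where $u^2=1$, and at each atom every maximizer equals the sign of that atom. The measure $\nu=\sigma\,dt-\mu$, with $\sigma$ extended by zero, annihilates $B_W$. It is not zero, since one part is absolutely continuous and the other is atomic. Its Cauchy transform
$$F(z)=\int\frac{d\nu(t)}{z-t}$$
is therefore not identically zero. It is meromorphic outside $[0,T]$, with simple poles at the atoms.

For $v\in B_W$ and nonreal $z$, the function $(v(z)-v(t))/(z-t)$ of $t$ belongs to $B_W+iB_W$. Consequently
$$v(z)F(z)=\int\frac{v(t)\,d\nu(t)}{z-t},\qquad |v(z)F(z)|\le\frac{\|v\|\,\|\nu\|}{|\operatorname{Im}z|}. \tag{10}$$
Now form
$$\Phi=(1-u^2)F^2=F^2-(uF)^2. \tag{11}$$
Each atom is at least a double zero of $1-u^2$, so $\Phi$ is holomorphic outside $[0,T]$. By (10), $|\Phi(z)|\le2\|\nu\|^2|\operatorname{Im}z|^{-2}$. For large $|z|$, average the subharmonic function $|\Phi|^{1/4}$ over the disc of center $z$ and radius $|z|/2$. This gives $\Phi(z)=O(|z|^{-2})$.

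Thus $\Phi$ is holomorphic at infinity. Since it is not identically zero, it has no finite zeros outside some disc. Every nonreal zero of $1-u^2$ is a zero of $\Phi$, so there are only finitely many.

Taking $v=\cos\Omega t$ in (10) gives $F(iy)=O(e^{-\Omega y})$ as $y\to+\infty$. If $u$ had type less than $\Omega$, then $\Phi(iy)$ would decay exponentially. That is impossible for a nonzero function holomorphic at infinity. Hence $u$ is a hyperelliptic cosine.

Since $\Phi$ has no large zeros, every large zero of $S$ is an atom. Let $v$ be the difference of two maximizers. Both have the same extreme value at each atom, so $v$ has a double zero there. By (10), $vF$ is the Cauchy transform of $\sigma v\,dt$, and is holomorphic at infinity. It vanishes at all large atoms, and hence identically. Thus $v=0$.

The functions $t^kS$, $k\le d$, belong to $B_W$ and vanish at the atoms. This proves (8). If $n_s+n_c\le d$, some nonzero polynomial $h$ of degree at most $d$ would satisfy $h\sigma S\ge0$ on $[0,T]$, contrary to (8). This proves (9). ∎

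COROLLARY. *Let $\dot x=A(t)x+\sum b_i(t)u_i$ have integrable coefficients and a fixed initial state. Every state attainable at time $T$ with $u_i\in C_W$ is attainable with each $u_i$ a constant $\pm1$ or a hyperelliptic cosine. If the coefficients are constant and each pair $(A,b_i)$ is controllable, the time-optimal control to any other attainable point is unique and has this form.*

*Proof.* The terminal state depends on $u_i$ through finitely many integrals $\int_0^T\beta_ju_i\,dt$, $1\le j\le k$, with linearly independent $\beta_j$. Adjoin one more independent function $\beta_0$. The $k+1$ integrals map $C_W$ onto a compact convex set. Maximizing the first integral with the others fixed gives a boundary point. A support plane there supplies a nonzero $\sigma$, to which Theorem 1 applies.

For the second assertion, the attainable sets are convex, compact and continuous in time. At the least time $T$ the target is therefore a boundary point. A support plane with normal $l$ gives $\sigma_i=l\cdot e^{A(T-t)}b_i\not\equiv0$. ∎

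**The form of noninferior controls.**

THEOREM 2. *Let $\hat p=(\hat\xi,\hat u)$ be noninferior. There exist a vector $c\ge0$, a vector $\lambda$, and measures $\zeta_j\ge0$ carried by $\{t:G_j(\hat x(t))=0\}$, not all zero, with the following property. Define the row vector $\psi$ and the switching functions $\sigma_i$ along $\hat p$ by*
$$\psi(t)=-(c\varphi_x+\lambda e_x)\big|_{\hat x(T)}+\int_t^T\psi f_x\,ds-\sum_j\int_{[t,T]}(G_j)_x\,d\zeta_j,\qquad \sigma_i=\psi f_{u_i}. \tag{12}$$
*Then*
$$\psi(0)(\xi-\hat\xi)+\sum_i\int_0^T\sigma_i(u_i-\hat u_i)\,dt\le0 \tag{13}$$
*for every process satisfying* (a). *For each $i$, either $\sigma_i=0$ almost everywhere on $[0,T]$, or $\hat u_i$ is a constant $\pm1$, or $\hat u_i$ is a hyperelliptic cosine.*

*Proof.* The last assertion follows from (13) and Theorem 1. Inequality (13) is the integral maximum principle of [1] for the present class. The standard separation proof is included for completeness.

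Regard $y$, $e$ and $\Gamma=G(x(\cdot))$ as continuously differentiable functions of $p$ near $\hat p$, in the uniform norm. Write $\Delta y,\Delta e,\Delta\Gamma$ for their derivatives at $\hat p$ in the direction $p-\hat p$, where $p$ satisfies (a). We claim that nontrivial multipliers exist with
$$c\cdot\Delta y+\lambda\cdot\Delta e+\int(\Gamma(\hat p)+\Delta\Gamma)\cdot d\zeta\ge0. \tag{14}$$

If 0 is not interior to the convex set of values $\Delta e$, a support plane gives (14) with $c=0$ and $\zeta=0$. Otherwise the triples $(a,b,h)$, with $h$ continuous, such that
$$a>\Delta y,\qquad b=\Delta e,\qquad h>\Gamma(\hat p)+\Delta\Gamma$$
for some $p$, form a convex set with interior.

Suppose this set contains 0, and let $p^*$ be the corresponding process. Choose processes whose values $\Delta e$ form a simplex around 0, and mix $p^*$ slightly with the combination of them for which $\Delta e=0$. The strict inequalities persist, and $p^*$ becomes a relative interior point of a polytope of processes on which $\Delta e$ has full rank. The implicit function theorem, applied to $\epsilon^{-1}e(\hat p+\epsilon(p-\hat p))$, gives zeros $p(\epsilon)\to p^*$ in this polytope. For small $\epsilon>0$ the process $\hat p+\epsilon(p(\epsilon)-\hat p)$ is allowed and lowers every $y_k$, a contradiction.

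Separation from 0 now gives (14), with $c\ge0$ and $\zeta\ge0$. Taking $p=\hat p$ shows that $\int\Gamma(\hat p)\cdot d\zeta=0$. Integration by parts with (12) turns (14) into (13). ∎

**The cost of a band limit.** In this section and the next the system is
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x). \tag{15}$$
There is one merit variable $y$, there are no state bounds, all data are smooth, and $\Pi$ is compact and convex. Time dependence, parameters, and slack variables for terminal inequalities may be adjoined to the state.

Let $\mathcal P$ be the set of processes with $\xi\in\Pi$ and measurable $|u_i|\le1$. Their paths are assumed to exist on $[0,T]$ and to be uniformly bounded, and at least one is assumed to satisfy $e=0$. With the weak* topology on controls, $\mathcal P$ is compact and metrizable. Let $\mathcal P_W$ be its compact subset defined by $u_i\in C_W$. The union of the $\mathcal P_W$ is dense, by convolution with a nonnegative band-limited kernel. Let $J$ and $J_W$ be the minima of $y$, subject to $e=0$, over $\mathcal P$ and $\mathcal P_W$.

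Write $E(p)=(y(p),e(p))$. Let $M(t;p)$ be the derivative of $E$ with respect to the state at time $t$, and put $b_i(t;p)=M(t;p)f_i(x(t))$. The variational equation gives
$$DE(p)(\delta\xi,\delta u)=M(0)\delta\xi+\sum_i\int_0^Tb_i\,\delta u_i\,dt, \tag{16}$$
$$\dot b_i=M\Big([f_0,f_i]+\sum_{k\ne i}u_k[f_k,f_i]\Big), \tag{17}$$
where $k$ runs over the inputs and $[f,g]=g_xf-f_xg$. Since (15) is affine in $u$, the functions $x$ and $M$ depend continuously on $p\in\mathcal P$ in the uniform norm. They are uniformly Lipschitz in $t$. For two processes with the same initial state,
$$E(p^1)-E(p^0)=\sum_i\int_0^T\bar b_i\,(u_i^1-u_i^0)\,dt, \tag{18}$$
where $\bar b_i$ is the mean of $b_i$ over the segment from $p^0$ to $p^1$.

A *multiplier* of an optimal $\hat p\in\mathcal P$ is a nonzero vector $l=(c,\lambda)$ with $c\ge0$ and $l\cdot DE(\hat p)(p-\hat p)\ge0$ for all $p\in\mathcal P$. Its switching functions are $\sigma_i=-l\cdot b_i$, and $\hat u_i=\operatorname{sgn}\sigma_i$ wherever $\sigma_i\ne0$. Call $\hat p$ *regular* if its multipliers are the positive multiples of one vector $l=(1,\lambda)$, and one of the following holds.

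(A) The fields $f_1,\dots,f_m$ commute.

(B) The $\sigma_i$ have finitely many zeros, all in $(0,T)$. No two of them vanish together, and $\dot\sigma_i\ne0$ at each zero of $\sigma_i$.

With one input and a free terminal point, every optimal process is regular. In either case (17) shows that $\sigma_i$ is continuously differentiable near its zeros. With the normalization $c=1$, define
$$\Lambda(\hat p)=\sum_i\ \sum_{0<\tau<T,\ \sigma_i(\tau)=0}|\dot\sigma_i(\tau)|.$$
The limiting profile will be the odd entire function of type $2\pi$ studied in [9],
$$V(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big(\frac2z+\sum_{k\ne0}\frac{\operatorname{sgn}k}{(z-k)^2}\Big).$$

THEOREM 3. *Suppose that every optimal process in $\mathcal P$ is regular, and let $\Lambda$ be the infimum of $\Lambda(\hat p)$ over them. Then $\Lambda<\infty$ and, as $W\to\infty$,*
$$J_W=J+\frac{\Lambda}{6W^2}+o(W^{-2}). \tag{19}$$
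*Let optimal processes $p_W\in\mathcal P_W$ converge to $\hat p$ along a sequence $W\to\infty$. Then $\hat p$ is optimal, $\Lambda(\hat p)=\Lambda$, and $u_{W,i}\to\hat u_i$ uniformly on compact sets on which $\sigma_i\ne0$. For each simple zero $\tau\in(0,T)$ of $\sigma_i$ there are times $\tau_W\to\tau$ such that*
$$u_{W,i}(\tau_W+z/W)\to\operatorname{sgn}\dot\sigma_i(\tau)\,V(z) \tag{20}$$
*locally uniformly in the plane.*

Three lemmas precede the proof. The first gives the least cost of one switching.

LEMMA 2. *The function $V$ belongs to $C_1$, and $V(s)=\operatorname{sgn}s+O(|s|^{-3})$ on the real axis. For every $v\in C_1$,*
$$\Theta(v)\equiv\int_{-\infty}^\infty|s|\,|\operatorname{sgn}s-v(s)|\,ds\ge\frac16,$$
*with equality if and only if $v=V$.*

*Proof.* The partial fraction expansion of $\pi^2/\sin^2\pi z$ gives, for $\operatorname{Re}z>0$,
$$1-V(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\int_0^\infty\Big(r\coth\frac r2-2\Big)e^{-zr}\,dr. \tag{21}$$
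Since $0\le r\coth(r/2)-2\le\min(r,r^2/6)$, we have $0\le1-V(s)\le\min(1,s^{-3})$ for $s>0$.

The function $|s|-sV(s)$ is $O(s^{-2})$ and vanishes at the integers. Its Fourier transform is continuous. At frequencies $|\omega|\ge1$ the transform equals $-1/(2\pi^2\omega^2)$, which is that of $|s|$. Poisson summation gives
$$\Theta(V)=\sum_{k\ne0}\frac1{2\pi^2k^2}=\frac16.$$
If $\Theta(v)<\infty$, then $s(V-v)$ is integrable and of type at most $2\pi$. Its integral therefore equals its sum over the integers:
$$\Theta(v)-\Theta(V)=\sum_k\big(|k|-kv(k)\big)\ge0.$$
In the case of equality, $v$ and $V$ take the same extreme value at each nonzero integer, so $V-v$ has double zeros there. Then $z^2(V-v)/\sin^2\pi z$ is entire, and by (1) it is a polynomial of degree at most 2. Integrability of $s(V-v)$ forces this polynomial to vanish. ∎

The second lemma restores the terminal conditions at negligible cost.

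LEMMA 3. *Let $\hat p$ be regular and let $\epsilon>0$. For every $p\in\mathcal P$ sufficiently near $\hat p$,*
$$J\le l\cdot E(p)+\epsilon|e(p)|.$$
*There is a $W_0$ such that $J$ may be replaced by $J_W$ if, in addition, $p\in\mathcal P_W$ and $W\ge W_0$.*

*Proof.* Use the norm $|a|=\sum|a_j|$ in $\mathbb R^q$, and let $\eta=\frac12\min(\epsilon,1)$. Consider the closed convex cone generated by $DE(\hat p)(\mathcal P-\hat p)$ and $(1,0)$. Its dual is the ray through $l$, so it is the half-space $l\cdot a\ge0$.

Hence there are processes $p_j^\pm$ and numbers $k_j^\pm\ge0$, $1\le j\le q$, for which the vector $k_j^\pm DE(\hat p)(p_j^\pm-\hat p)$ has two properties. Its $e$-part is at distance less than $\eta$ from $\pm$ the $j$th unit vector, and its product with $l$ is less than $\eta$. By density the $p_j^\pm$ may be taken in one $\mathcal P_{W_0}$. By continuity both properties hold for $k_j^\pm DE(p')(p_j^\pm-p)$ when $p$ and $p'$ are near $\hat p$.

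For small $a\in\mathbb R^q$ form the convex combination
$$p(a)=p+\sum_j|a_j|\,k_j^\pm(p_j^\pm-p),$$
each sign being that of $a_j$. Integration along the segment from $p$ to $p(a)$ gives
$$e(p(a))=e(p)+a+r(a),\qquad |r(a)|\le\eta|a|,\qquad l\cdot E(p(a))\le l\cdot E(p)+\eta|a|.$$
When $p$ is near $\hat p$, the continuous map $a\mapsto-e(p)-r(a)$ sends the ball $|a|\le2|e(p)|$ into itself. At a fixed point, $e(p(a))=0$ and $y(p(a))\le l\cdot E(p)+\epsilon|e(p)|$. If $p\in\mathcal P_W$ and $W\ge W_0$, then $p(a)\in\mathcal P_W$. ∎

The third lemma allows singular arcs and infinitely many switchings to be treated together.

LEMMA 4. *Let $\dot\sigma$ be Lipschitz on $[\alpha,\beta]$, and let the bounded measurable function $\hat u$ equal $\operatorname{sgn}\sigma$ wherever $\sigma\ne0$. Then*
$$\big[\dot\sigma\hat u\big]_{\alpha+}^{\beta-}-\int_\alpha^\beta\ddot\sigma\hat u\,dt=2\sum_{\alpha<\tau<\beta,\ \sigma(\tau)=0}|\dot\sigma(\tau)|. \tag{22}$$

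*Proof.* The one-sided limits exist, since at each end either $\dot\sigma=0$ or $\hat u$ is constant nearby. Almost everywhere on the zero set of $\sigma$ one has $\ddot\sigma=0$. Integrate $\ddot\sigma\hat u$ over each component of $\{\sigma\ne0\}$. An endpoint $\tau\in(\alpha,\beta)$ of a component contributes $-|\dot\sigma(\tau)|$, and a simple zero is an endpoint of exactly two components. The points $\alpha,\beta$ contribute the bracket; if one of them is not an endpoint of a component, then $\dot\sigma$ vanishes there. ∎

In particular, $\Lambda(\hat p)$ is finite for every regular $\hat p$.

*Proof of Theorem 3.* Let $\hat p$ be optimal. Choose a finite set $Z$ of pairs $(i,\tau)$, where $\tau\in(0,T)$ is a simple zero of $\sigma_i$. In case (B) take all such pairs. For each pair put
$$\gamma=\operatorname{sgn}\dot\sigma_i(\tau),\qquad I=I_{i\tau}=(\tau-\rho,\tau+\rho).$$
Take $\rho$ so small that the doubled intervals lie in $(0,T)$, contain no other zero of their own $\sigma_i$, and are disjoint for equal $i$. Put
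$$K_i=\{t\in[0,T]:|\sigma_i(t)|\ge\rho\}\setminus\bigcup_\tau I_{i\tau}.$$
In case (B) require also that $I_{i\tau}\subset K_k$ for $k\ne i$. Constants denoted by $C$ do not depend on $\rho$ or $W$.

One estimate will be used twice. Suppose that both processes in (18) tend to $\hat p$, and that in case (B) their inputs $k\ne i$ equal $\hat u_k$ on $I$. By (17), the derivative of $\bar b_i$ then converges uniformly on $I$ to the Lipschitz function $\dot b_i(\cdot\,;\hat p)$. If $\int_I\delta u\,dt=0$ and $t_0\in\bar I$, subtraction of $\bar b_i(t_0)$ shows that eventually
$$\Big|\int_I\bar b_i\,\delta u\,dt-\dot b_i(\tau;\hat p)\int_I(t-t_0)\,\delta u\,dt\Big|\le C\rho\int_I|t-t_0|\,|\delta u|\,dt. \tag{23}$$

*Upper bound.* Let $k$ be an even, nonnegative Schwartz function with integral 1 and spectrum in $[-1,1]$. Write $k_a(t)=ak(at)$. Fix $0<\delta<1$ and put $W'=(1-\delta)W$. Extend $\hat u_i$ to an even function of period $2T$, and define
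$$v_i=k_{W'}*\hat u_i,\qquad h_{i\tau}(t)=\gamma V(W'(t-\tau)),\qquad \chi_{i\tau}=k_{\delta W}*1_{I},$$
$$u_i=v_i+\sum_\tau\chi_{i\tau}(h_{i\tau}-v_i).$$
At each time $u_i$ is a convex combination of numbers in $[-1,1]$, and its spectrum lies in $[-W,W]$. Thus $p=(\hat\xi,u)\in\mathcal P_W$, and $p\to\hat p$.

At distance at least $\rho/2$ from the ends of $I$, $\chi_{i\tau}-1_I=O(W^{-3})$. Nearer to the ends, both $h_{i\tau}$ and $v_i$ equal $\hat u_i+O(W^{-3})$. In computing $E(p)$ with error $O(W^{-3})$, we may therefore replace $u_i$ by $h_{i\tau}$ on $I_{i\tau}$ and by $v_i$ elsewhere. In case (B) we may also replace $v_i$ there by $\hat u_i$. Apply (18) to $\hat p$ and the process so obtained.

On $I$ the increment $h_{i\tau}-\hat u_i$ is odd about $\tau$ and has the sign of $-\gamma(t-\tau)$. By (23) and Lemma 2 it contributes $O(W^{-2})$ to $E$. Its contribution to $l\cdot E$ is at most
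$$\frac{|\dot\sigma_i(\tau)|+C\rho+o(1)}{6W'^2}.$$

In case (A) it remains to consider a component $[\alpha,\beta]$ of $[0,T]\setminus\bigcup_\tau I_{i\tau}$. Let
$$\kappa(s)=\int_{|s|}^\infty(r-|s|)k(r)\,dr,\qquad \bar\kappa=\int\kappa\,ds,\qquad Y=W'^{-2}\,\kappa_{W'}*\hat u_i,$$
where $\kappa_a(t)=a\kappa(at)$. Since $\kappa''$ is $k$ minus a unit mass at 0, we have $\ddot Y=v_i-\hat u_i$. Moreover $W'^2Y\to\bar\kappa\hat u_i$ boundedly, in $L^1(0,T)$ and at every point near which $\hat u_i$ is constant. By symmetry $\dot Y(0)=\dot Y(T)=0$. At the ends of the intervals $I_{i\tau}$, $\dot Y=O(W^{-3})$.

By (17) the second derivative of $\bar b_i$ is uniformly bounded, and its first derivative converges uniformly. The second derivative therefore converges weak*. Two integrations by parts now show that $\int_\alpha^\beta\bar b_i\ddot Y\,dt=O(W^{-2})$ and that
$$W'^2\,l\cdot\int_\alpha^\beta\bar b_i\ddot Y\,dt\ \to\ \bar\kappa\Big(\big[\dot\sigma_i\hat u_i\big]_{\alpha+}^{\beta-}-\int_\alpha^\beta\ddot\sigma_i\hat u_i\,dt\Big).$$
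The boundary terms converge because at each end either $\dot\sigma_i=0$ or the extended $\hat u_i$ is constant almost everywhere nearby. The limit is evaluated by Lemma 4.

We have shown that $e(p)=O(W^{-2})$. Lemma 3, with $\epsilon$ arbitrarily small, yields
$$\limsup W^2(J_W-J)\le\frac1{(1-\delta)^2}\Big(\sum_{Z}\frac{|\dot\sigma_i(\tau)|+C\rho}{6}+2\bar\kappa\sum_{\text{not in }Z}|\dot\sigma_i(\tau)|\Big).$$
Let $\rho,\delta\to0$, let $Z$ exhaust the simple zeros, and minimize over $\hat p$. The upper limit is then at most $\Lambda/6$.

*Lower bound.* Let optimal $p_W\in\mathcal P_W$ converge to $\hat p$. Since $J_W\to J$, the limit is optimal and hence regular. Choose $Z$ and $\rho$ for it. We improve $p_W$ in two steps, disregarding the band limit.

First replace $u_{W,i}$ by $\hat u_i$ on $K_i$, and put
$$\Delta_0=\sum_i\int_{K_i}|u_{W,i}-\hat u_i|\,dt.$$
By (18), for large $W$ this changes $E$ by at most $C\Delta_0$ and lowers $l\cdot E$ by at least $\rho\Delta_0/2$.

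Next, on each $I$, replace $u_{W,i}$ by $\gamma\operatorname{sgn}(t-\tau_W)$, choosing $\tau_W\in\bar I$ so that the integral over $I$ is unchanged. Weak* convergence gives $\tau_W\to\tau$, so the modified processes still tend to $\hat p$. Put
$$\Delta_{i\tau}=\int_I|t-\tau_W|\,|\gamma\operatorname{sgn}(t-\tau_W)-u_{W,i}|\,dt.$$
The increment has the sign of $\gamma(t-\tau_W)$. By (23), this step changes $E$ by at most $C\sum\Delta_{i\tau}$ and lowers $l\cdot E$ by at least $\sum(|\dot\sigma_i(\tau)|-C\rho)\Delta_{i\tau}$.

Before the two steps $e=0$ and $l\cdot E=J_W$. Apply Lemma 3 to the modified process, with $\epsilon$ a small multiple of $\rho$. For large $W$,
$$J_W-J\ge\frac\rho4\Delta_0+\sum_Z\big(|\dot\sigma_i(\tau)|-C\rho\big)\Delta_{i\tau}. \tag{24}$$
All coefficients are positive when $\rho$ is small.

The functions $v_W(s)=\gamma u_{W,i}(\tau_W+s/W)$ lie in $C_1$. The number $W^2\Delta_{i\tau}$ is the integral defining $\Theta(v_W)$, taken over an interval that expands to the whole line. Compactness, Fatou's lemma and Lemma 2 give
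$$\liminf W^2\Delta_{i\tau}\ge1/6. \tag{25}$$
Letting $\rho\to0$ and then enlarging $Z$, we obtain $\liminf W^2(J_W-J)\ge\Lambda(\hat p)/6$. Every sequence of optimal $p_W$ has a convergent subsequence. This proves (19), and also $\Lambda(\hat p)=\Lambda$.

*Convergence of the controls.* By (19) and (24), $\Delta_0=O(W^{-2})$. By (1), a deviation of fixed size from $\hat u_i$ would persist over a time of order $1/W$. A compact set on which $\sigma_i\ne0$ has a neighborhood in $[0,T]$ that lies in $K_i$ for small $\rho$. Uniform convergence on that set follows.

Finally fix one pair $(i,\tau)$. Use (19) in (24), and use (25) for the other pairs. Then $\limsup W^2\Delta_{i\tau}$ is arbitrarily close to $1/6$ when $Z$ is large and $\rho$ is small. Let $Z$ and $\rho$ vary with $W$ so slowly that $W^2\Delta_{i\tau}\to1/6$, $\tau_W\to\tau$, and $W(I-\tau_W)$ still expands to the line. Every limit $v$ of the $v_W$ then has $\Theta(v)\le1/6$, and equals $V$ by Lemma 2. This proves (20). ∎

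Minimal time is covered by a change of scale. Let $T>0$ and $T_W$ be the least times without and with the band limit. Multiply the right side of (15) by a constant state variable $a\in[0,2]$, and take $y=aT$. A band limit $W$ in this problem corresponds to $W/a$ in the original one, and $a\ge1$ whenever the target is reached. Hence
$$J_{WT_W/T}\le T_W\le J_W.$$
If the scaled problem satisfies the hypotheses of Theorem 3, it follows that $T_W=T+\Lambda/(6W^2)+o(W^{-2})$. The multiplier condition for $a$ normalizes the Hamiltonian $\psi\dot x$ to 1.

For example, let $\ddot x=u$ be moved from rest to rest through the distance $T^2/4$. The switching function is $1-2t/T$, and
$$T_W=T+\frac1{3TW^2}+o(W^{-2}).$$

**The order of the optimal control.**

THEOREM 4. *Under the hypotheses of Theorem 3, let optimal $p_W$ converge to $\hat p$. If $\sigma_i$ takes both signs, then $u_{W,i}$ is a hyperelliptic cosine for all large $W$ of the sequence. If in addition all zeros of $\sigma_i$ are simple and lie in $(0,T)$, then the polynomial $R_W$ of $u_{W,i}$ and its number $n_c$ of contacts with $\pm1$ in $(0,T)$ satisfy*
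$$\deg R_W=2WT+o(W),\qquad n_c=WT+o(W). \tag{26}$$

*Proof.* Theorem 2 gives unit vectors $l_W$, with nonnegative first component, such that $l_W\cdot DE(p_W)(p-p_W)\ge0$ on $\mathcal P_W$. By density every limit of the $l_W$ is a multiplier of $\hat p$. After rescaling, therefore, $l_W\to l$, and the switching functions $\sigma_{W,i}$ tend uniformly to $\sigma_i$. The first assertion follows from Theorem 1.

Assume now that the zeros of $\sigma_i$ are simple and interior. Near them $\dot\sigma_{W,i}\to\dot\sigma_i$ uniformly by (17). In case (B) this uses the uniform convergence of the other inputs. Hence the number $n_s$ in (9) remains bounded.

For either choice of sign, the functions
$$\phi_W(z)=\frac1\Omega\log\Big|\frac{1\pm u_{W,i}(z)}2\Big|$$
are subharmonic, symmetric in the real axis, and at most $|\operatorname{Im}z|$. We claim that they tend to $|\operatorname{Im}z|$ in $L^1_{\rm loc}$.

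We use the following compactness theorem [13, Theorem 4.1.9]. A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $\phi$. Along such a subsequence, $\limsup\sup_K(\phi_W-h)\le\sup_K(\phi-h)$ for compact $K$ and continuous $h$.

If a limit $\phi$ differs from $|\operatorname{Im}z|$, the maximum principle gives $\phi<\operatorname{Im}z$ throughout the upper half-plane. Thus, if the claim fails, there are a subsequence and an $\eta>0$ with $\phi_W\le\operatorname{Im}z-\eta$ on the disc $|z-\tau-i|\le\frac12$, where $\tau$ is a zero of $\sigma_i$. Compare $\phi_W-\operatorname{Im}z$, in the half-plane outside this disc, with a negative multiple of the Green function $\log|(z-\tau+i)/(z-\tau-i)|$. This gives
$$\phi_W(z)\le(1-\eta')\operatorname{Im}z$$
in a fixed upper half-neighborhood of $\tau$, with $\eta'>0$. Put $z=\tau_W+s/W$ and use (20). Then
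$$|V(s)|\le1+2e^{2\pi(1-\eta')\operatorname{Im}s},\qquad\operatorname{Im}s>0.$$
But on the ray $s=r(1+i)$ the integral in (21) is asymptotic to $1/(3s^3)$, so $|V(s)|$ grows like $r^{-3}e^{2\pi r}$. This contradiction proves the claim.

Taking Laplacians shows that the counting measure of the zeros of $1\pm u_{W,i}$, divided by $2W$, tends to Lebesgue measure on the real axis. In a disc with real diameter $(\alpha,\beta)$, each of the two functions therefore has $2W(\beta-\alpha)+o(W)$ zeros.

Cover $[0,T]$, except for finitely many intervals of total length $\epsilon$, by finitely many disjoint compact intervals on which $\sigma_i\ne0$. On one where $\sigma_i>0$, $u_{W,i}\to1$ uniformly. The zeros of $1+u_{W,i}$ in the corresponding disc are then nonreal, and so are zeros of $R_W$. The contacts in that interval are at least double zeros of $1-u_{W,i}$. The roles are exchanged where $\sigma_i<0$. The excepted intervals contain at most $2W\epsilon+o(W)$ contacts. Since $\epsilon$ is arbitrary,
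$$2d\ge2WT-o(W),\qquad n_c\le WT+o(W).$$
Together with $d<n_s+n_c$, these inequalities give (26). ∎

**A converse theorem.** The family of controls in Theorems 1 and 2 cannot be made smaller.

THEOREM 5. *For every hyperelliptic cosine $u\in C_W$ and every $T>0$, there is a polynomial $\sigma$ for which $u$ is the unique maximizer of (7). Thus $u$ is the unique optimal control for a chain of integrators with a linear terminal criterion.*

*Proof.* Choose $r>T$ so that all zeros of $P$ lie in $|z|<r$. Write $S=S_0S_1$, where $S_0$ is the monic polynomial having the zeros of $S$ in $[-r,r]$. Put $D=d+\deg S_0$. The function $S_1$ has constant sign on $[0,T]$. By (5) its zeros $t_k$ are simple, and
$$S_1'(t_k)=\frac{uP}{RS_0}(t_k).$$
Let $\sigma$ be the monic polynomial of degree $D+1$ that is orthogonal on $[0,T]$, with weight $|S_1|$, to all polynomials of lower degree. Its zeros $s_j$ are simple and lie in $(0,T)$.

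Let $v\in B_W$. By (1) and (4) there are circles $|z|=r_j\to\infty$ on which $v/S_1=O(|z|^D)$. For $t\in[0,T]$ with $\sigma(t)\ne0$, integrate $v(z)/[S_1(z)\sigma(z)(z-t)]$ around them. The residue theorem gives
$$\frac{v(t)}{S_1(t)\sigma(t)}+\sum_j\frac{a_j}{s_j-t}+\sum_k\frac{v(t_k)}{S_1'(t_k)\sigma(t_k)(t_k-t)}=0,$$
with $a_j$ independent of $t$. The terms of the last series are $O(t_k^{-2})$, uniformly on $[0,T]$.

Multiply by $S_1\sigma^2$ and integrate over $[0,T]$. The middle sum drops out by orthogonality, leaving
$$\int_0^T\sigma v\,dt=\sum_k\mu_k\,u(t_k)v(t_k),\qquad \mu_k=-\frac{RS_0}{P\sigma}(t_k)\int_0^T\frac{S_1(t)\sigma(t)^2}{t_k-t}\,dt. \tag{27}$$
The polynomial $zS_0(z)P(z)\sigma(z)$ has even degree $2D+2$, a positive leading coefficient, and no real zero outside $[-r,r]$. Hence all the $\mu_k$ have the same sign. Replacing $\sigma$ by $-\sigma$ if necessary, we may take them positive. For $v\in C_W$, (27) then gives
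$$L(v)\le\sum_k\mu_k=L(u).$$
Uniqueness follows from Theorem 1. Finally, since $\sigma$ is a polynomial, $L(v)$ is a linear function of the terminal state of $D+2$ integrators in series, started from rest and driven by $v$. ∎
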